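\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\bccpl}{\mathrm{Cpl}_{\mathrm{bc}}}
\newcommand{\eps}{\varepsilon}
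\DeclareMathOperator{\tr}{tr}

\title{Entropic adapted Wasserstein distance on Gaussians\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio--Hou--Pammer computed the entropic adapted Wasserstein distance between non-degenerate Gaussian processes with finitely many time steps. Their formula has since been extended to degenerate processes and to continuous time, in both cases without the entropy. We extend the entropic formula to Gaussian processes in discrete, continuous or mixed time, which may be degenerate and of any multiplicity. In continuous time the couplings must be allowed a small look-ahead $\eps$, and we find the value in closed form as $\eps\to0$. The cost $-\frac12\log(1-\rho^2)$ of a correlation $\rho$ is then replaced by $\arcsin^2(\rho)/(4\eps)$ per unit of time. This follows from a sharp lower bound on the mutual information of two Brownian motions. The same bound identifies the $\Gamma$-limit of the rescaled entropy, and hence the limiting problem for non-Gaussian processes driven by Brownian motion.
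\end{abstract}

\section{Introduction}\label{sec:intro}

Adapted optimal transport compares two stochastic processes by means of couplings under which neither process anticipates the other. As in classical transport, an entropic penalty makes the problem strictly convex and accessible to Sinkhorn-type algorithms \cite{EP24}. In this paper we solve the penalized problem for Gaussian processes without assuming that time is discrete.

For processes $X,Y$ with laws $\mu,\nu$, and for $\lambda,\eps\ge0$, let
\begin{equation}\label{eq:def}
\AW^2_{2,\lambda,\eps}(X,Y)\coloneqq\inf_{\pi\in\bccpl^\eps(\mu,\nu)}\E_\pi|X-Y|^2+\lambda\DKL(\pi|\mu\otimes\nu).
\end{equation}
Here $|\cdot|$ is a Hilbert norm on paths, and $\bccpl^\eps$ is the set of $\eps$-bi-causal couplings, under which each process may see the other at most $\eps$ units of time ahead; see Definition~\ref{def:bc}. Bartl--Beiglb\"ock--Pammer--Schrott--Zhang \cite{BBPSZ25} use these couplings to define the adapted Wasserstein distance in continuous time. They are the usual bi-causal couplings if $\eps=0$, or if time is discrete and $\eps$ is smaller than the time step.

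Building on Gunasingam--Wong \cite{GW24}, Acciaio--Hou--Pammer \cite[Theorem~2.4]{AHP24} treated non-degenerate Gaussians on $\R^{dT}$ with means $a,b$ and covariances $A=LL^\top$, $B=MM^\top$ in Cholesky form. They showed that
\begin{equation}\label{eq:AHP}
\AW^2_{2,\lambda,0}(X,Y)=|a-b|^2+\tr(A+B)-\sum_{t=1}^T\tr g_\lambda(S_t),
\end{equation}
where $S_t$ is the diagonal matrix of singular values of $(M^\top L)_{t,t}$ and
\[
g_\lambda(s)\coloneqq\sup_{0\le\rho<1}\Big\{2s\rho+\frac\lambda2\log(1-\rho^2)\Big\},\qquad s\ge0.
\]
For $\lambda>0$ the maximizer is $f_\lambda(s)=4s/(\lambda+\sqrt{\lambda^2+16s^2})$. For $\lambda=0$, formula \eqref{eq:AHP} has been extended to degenerate filtered processes \cite{ABGHP26,GW26} and, by Jiang--Lim \cite{JL25}, to continuous time.

For $\lambda>0$ there is an obstruction in continuous time. A coupling of two Brownian motions with finite entropy has zero quadratic covariation. If it is also bi-causal, it is the product coupling, by L\'evy's theorem. A positive look-ahead removes this obstruction, and we show that the problem has an explicit solution as $\eps\to0$. The solution involves a second function,
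\[
G_\kappa(s)\coloneqq\max_{0\le\theta\le\pi/2}\Big\{2s\sin\theta-\frac\kappa4\theta^2\Big\},\qquad s,\kappa\ge0.
\]
For $\kappa>0$ the maximizer $\vartheta_\kappa(s)$ is the unique root of $\kappa\theta=4s\cos\theta$ in $[0,\pi/2)$. Note that $g_0(s)=G_0(s)=2s$.

The general results are Theorems~\ref{thm:arcsine}--\ref{thm:opt}. We first state them in a simple real-valued case. Let $\calT\subset[0,T]$ be finite and let
\[
X_u=a_u+\sum_{t\in\calT,\,t\le u}L(u,t)Z_t+\int_0^uL(u,t)\,dW_t,
\]
where the standard normal variables $Z_t$ and the Brownian motion $W$ are independent and generate the filtration. Let $Y$ have the same form, with $b,M$ in place of $a,L$. Let $|\cdot|$ be the $L^2$-norm of a finite measure on $[0,T]$, and assume that $\E|X|^2$ and $\E|Y|^2$ are finite.

\begin{theorem}\label{thm:intro1}
Let $A,B$ be the covariance operators of $X,Y$, and let $s_t=|\langle L(\cdot,t),M(\cdot,t)\rangle|$. Then, as $\eps\to0$ and uniformly in $\lambda\ge0$,
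\begin{equation}\label{eq:intro}
\AW^2_{2,\lambda,\eps}(X,Y)=|a-b|^2+\tr(A+B)-\sum_{t\in\calT}g_\lambda(s_t)-\int_0^TG_{\lambda/\eps}(s_t)\,dt+o(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:intro2}
Let $\WW$ be the law of real Brownian motion on $[0,T]$ and let $\eps>0$. If $(W,W')$ has law $\pi\in\bccpl^\eps(\WW,\WW)$, then
\begin{equation}\label{eq:introarcsine}
\DKL(\pi|\WW\otimes\WW)\ge\frac{T}{4\eps}\arcsin^2\big(\mathrm{Corr}(W_T,W'_T)\big).
\end{equation}
As $\eps\to0$, the functional $\eps\DKL(\cdot|\WW\otimes\WW)$ on $\eps$-bi-causal couplings $\Gamma$-converges to the functional $\frac14\E\int_0^T\arcsin^2(\rho_t)\,dt$ on bi-causal couplings, where $d[W',W]_t=\rho_t\,dt$.
\end{theorem}

We now relate these results to earlier work.

\medskip\noindent$\diamond$ \emph{Discrete vs continuous time.}
If the Brownian part is absent, the error term in \eqref{eq:intro} vanishes for small $\eps$ and we are back at \eqref{eq:AHP}. Theorem~\ref{thm:main} contains \eqref{eq:AHP} in every dimension, and it includes the degenerate case, which was left open in \cite{AHP24}. The integral in \eqref{eq:intro} is not a limit of Riemann sums of the form \eqref{eq:AHP}. Such sums retain the function $g$, which does not become $G$ under any rescaling of the parameter; see Example~\ref{ex:bm}.

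\medskip\noindent$\diamond$ \emph{Regularized vs unregularized distance.}
At $\lambda=0$ the formula reduces to those of \cite{JL25,ABGHP26,GW26}; our contribution is the case $\lambda>0$. Noise that arrives at fixed times reacts to the penalty when $\lambda$ is of order one, and Brownian noise reacts when $\lambda$ is of order $\eps$. Theorem~\ref{thm:main} also covers noise that arrives on a singular continuous clock, for which the threshold depends on the local dimension of the clock.

\medskip\noindent$\diamond$ \emph{Look-ahead vs specific relative entropy.}
The customary substitute for an infinite entropy in continuous time is Gantert's specific relative entropy \cite{Gan91}, obtained by sampling on a grid and rescaling; see \cite{BCHLV24} for its use in transport. It charges a constant correlation $\rho$ at the rate $-\frac12\log(1-\rho^2)$, which is infinite for the synchronous coupling. In \eqref{eq:def} the entropy is that of the whole paths, and the limiting rate is at most $\pi^2/16$. The product of a small delay and a relative entropy also occurs in the work of Bank--Dolinsky \cite{BD21} on hedging with delayed information; see also \cite[Remark~6.9]{Bass26}. There the law of a single process is compared with Wiener measure, without marginal constraints. To our knowledge, Theorem~\ref{thm:intro2} is new.

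\medskip\noindent$\diamond$ \emph{Gaussian vs non-Gaussian processes.}
The $\Gamma$-limit does not depend on the cost. It therefore gives the limit of \eqref{eq:def} for all square-integrable functionals of a $d$-dimensional Brownian motion, such as strong solutions of stochastic differential equations. In that generality the limit is a control problem for the correlation; see Theorem~\ref{thm:gamma}.

\medskip
For fixed $\eps>0$ in continuous time we obtain a variational formula (Theorem~\ref{thm:gauss}) and an error bound (Section~\ref{sec:rate}), but no exact closed form.

Several of our tools are borrowed. Coupling the driving noises is the method of \cite{AHP24,JL25}. Replacing a coupling by the Gaussian one with the same covariance is a standard step, used for causal couplings in discrete time by Taghvaei--Xu \cite{TX26}. The two applications of Jensen's inequality in Section~\ref{sec:arcsine} follow Berezin \cite{Ber72}. The extremal functions in that section are, up to phases, the scattering coefficients of a rectangular potential for the Zakharov--Shabat system \cite{ZS72}. The nonlinear Plancherel identity for this system suggested the arcsine, but the proofs use no scattering theory.

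\paragraph{Notations.}
Hilbert spaces are real and separable. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, $s_i(P)$ for the singular values of $P$, and $\langle P,N\rangle=\tr(N^*P)$. The symbol $\one_C$ denotes both an indicator function and multiplication by it. For $|y|\le1$ and contractions $P$ and $\rho\in\R^{d\times d}$, we set
\[
\iota(y)=-\tfrac12\log(1-y^2),\qquad \calI(P)=\sum_i\iota(s_i(P)),\qquad \Theta(\rho)=\sum_{i=1}^d\arcsin^2(s_i(\rho)),
\]
with $\calI(P)=\infty$ if $P$ is not Hilbert--Schmidt. Thus $\calI(P)\ge\frac12\|P\|_2^2$. If $f$ is even and convex, then $\rho\mapsto\sum_if(s_i(\rho))$ is convex \cite{Lew95}. Taking $f(y)=\arcsin^2y-y^2$, whose Taylor coefficients are non-negative, shows that $\Theta$ is strictly convex. We use the convention $0\cdot\infty=0$.

\section{Main results}\label{sec:main}

We begin with the class of processes. Let
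\[
\sigma=\sum_{t\in\calT}\delta_t+dt+\tau
\]
be a measure on $[0,T]$, where $\calT$ is countable and $\tau$ is finite, atomless and singular with respect to $dt$. Given a Borel function $m\colon[0,T]\to\{0,1,\dots,\infty\}$, let $H$ be the space of those $h\in L^2(\sigma;\ell^2)$ for which only the first $m(t)$ coordinates of $h(t)$ may be non-zero. Let $(\xi(h))_{h\in H}$ be a centered Gaussian family with $\E[\xi(h)\xi(h')]=\langle h,h'\rangle$, realized on its canonical space with law $\mu$. Let $\calF_t$ be generated by the variables $\xi(\one_{[0,t]}h)$, with $\calF_t=\calF_T$ for $t>T$. By a \emph{Gaussian process} we mean
\[
X=a+L\xi,\qquad\text{that is,}\qquad\langle X-a,x\rangle=\xi(L^*x),\quad x\in\calX,
\]
together with this filtration. Here $\calX$ is a Hilbert space of paths, $a\in\calX$, and $L\colon H\to\calX$ is Hilbert--Schmidt. We extend $L$ by zero to $L^2(\sigma;\ell^2)$ and write $Lh=\int L_th(t)\,\sigma(dt)$, so that $\int\|L_t\|_2^2\,d\sigma=\|L\|_2^2$.

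Every mean-square continuous Gaussian process on a closed subset of $[0,T]$, with its right-continuous natural filtration, has this form. This is the Hida--Cram\'er representation \cite{HH93}, obtained by applying the spectral theorem to the projections onto the past. In that case couplings of the noises correspond to couplings of the laws of the processes. Larger filtrations are allowed too, and \eqref{eq:def} then refers to couplings of the noises.

Let $Y=b+M\eta$ be a second Gaussian process with values in $\calX$, with noise space $K$, law $\nu$ and filtration $(\calF'_t)$. Since multiplicities may vanish, there is no loss in using the same $\sigma$ for both. We set
\[
A=LL^*,\qquad B=MM^*,\qquad N=M^*L,\qquad N_t=M_t^*L_t=U_tS_tV_t^*,
\]
the last expression being a singular value decomposition. Then $\int\tr S_t\,d\sigma\le\|L\|_2\|M\|_2$. In the setting of \cite{AHP24}, both multiplicities equal $d$ on $\calT=\{1,\dots,T\}$ and vanish elsewhere, $L_t$ is the $t$-th block column of the Cholesky factor, and $N_t=(M^\top L)_{t,t}$.

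\begin{definition}\label{def:bc}
Let $\eps\ge0$. A coupling $\pi$ of $\mu$ and $\nu$ is \emph{$\eps$-bi-causal}, written $\pi\in\bccpl^\eps(\mu,\nu)$, if for all $t\in[0,T]$,
\[
\calF'_t\perp\calF_T\ \text{ given }\calF_{t+\eps}\qquad\text{and}\qquad\calF_t\perp\calF'_T\ \text{ given }\calF'_{t+\eps}.
\]
\end{definition}

The noise after time $t+\eps$ is independent of $\calF_{t+\eps}$, and together they generate $\calF_T$. The first condition is therefore equivalent to
\begin{equation}\label{eq:indep}
(\xi(\one_{(t+\eps,T]}h))_{h\in H}\ \text{ is independent of }\ \calF_{t+\eps}\vee\calF'_t,
\end{equation}
and similarly for the second.

The \emph{correlation operator} of a coupling $\pi$ is the contraction $P_\pi\colon H\to K$ given by $\langle P_\pi h,k\rangle=\E_\pi[\xi(h)\eta(k)]$. Each contraction $P$ is the correlation operator of exactly one jointly Gaussian coupling $\pi_P$. Let $\calP_\eps$ be the set of contractions such that
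\[
\one_{[0,t]}P\one_{(t+\eps,T]}=0=\one_{(t+\eps,T]}P\one_{[0,t]}\qquad\text{for all }t\in[0,T].
\]
A Hilbert--Schmidt contraction lies in $\calP_\eps$ if and only if its kernel vanishes $\sigma\otimes\sigma$-a.e.\ outside the band $\{|s-t|\le\eps\}$. For any $P\in\calP_\eps$ and Borel sets $C,C'$,
\begin{equation}\label{eq:band}
\operatorname{dist}(C,C')>\eps\quad\Longrightarrow\quad\one_{C'}P\one_C=0.
\end{equation}
Indeed, cut $C$ and $C'$ into finitely many pieces of diameter less than $\operatorname{dist}(C,C')$. Each piece of $C$ then lies entirely to the left or entirely to the right of each piece of $C'$.

\begin{theorem}[Reduction to Gaussian couplings]\label{thm:gauss}
Let $\lambda,\eps\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi$ is $\eps$-bi-causal, then $P_\pi\in\calP_\eps$. If $P\in\calP_\eps$, then $\pi_P$ is $\eps$-bi-causal.
\item Every coupling satisfies $\DKL(\pi|\mu\otimes\nu)\ge\calI(P_\pi)$, with equality if $\pi$ is Gaussian.
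\item We have $\AW^2_{2,\lambda,\eps}(X,Y)=|a-b|^2+\tr(A+B)-\calJ_{\lambda,\eps}$, where
\begin{equation}\label{eq:J}
\calJ_{\lambda,\eps}\coloneqq\max_{P\in\calP_\eps}\big\{2\langle P,N\rangle-\lambda\calI(P)\big\}.
\end{equation}
If $\lambda>0$, the optimal coupling is unique and Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) follows from \eqref{eq:indep}, since independent variables are uncorrelated and the converse holds for Gaussian families.

(ii) Let $Q_n,Q'_n$ be finite-rank projections that increase to the identities of $H,K$. The entropy of $\pi$ is the increasing limit of the entropies of the corresponding finite-dimensional marginals. Gaussians maximize differential entropy for a given covariance, so the $n$-th term is at least $\calI(Q'_nP_\pi Q_n)$, with equality if $\pi$ is Gaussian. Finally, $\calI(Q'_nPQ_n)\uparrow\calI(P)$ for every contraction $P$. Indeed, if $P$ is Hilbert--Schmidt, the singular values of $Q'_nPQ_n$ increase to those of $P$, and otherwise $\|Q'_nPQ_n\|_2\to\infty$.

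(iii) We have $\E_\pi\langle X-a,Y-b\rangle=\tr(MP_\pi L^*)=\langle P_\pi,N\rangle$, so (i) and (ii) give the formula with a supremum. In the weak operator topology, $\calP_\eps$ is compact, $\langle\cdot,N\rangle$ is continuous on it because $N$ has finite trace norm, and $\calI=\sup_n\calI(Q'_n\cdot Q_n)$ is lower semicontinuous. Hence the supremum is attained. By \eqref{eq:indep}, $\bccpl^\eps(\mu,\nu)$ is convex, so uniqueness follows from the strict convexity of $\DKL$.
\end{proof}

Two properties of $\calI$ follow from (ii). First, $\calI$ is convex, as one sees by mixing Gaussian couplings. Second, if $(Q_j)$ and $(Q'_j)$ are families of mutually orthogonal projections on $H$ and $K$, then
\begin{equation}\label{eq:pinch}
\sum_j\calI(Q'_jPQ_j)\le\calI(P),
\end{equation}
because entropy relative to a product measure is superadditive.

The next two theorems concern the \emph{Brownian case} $H=K=L^2([0,T];\R^d)$. The noises are then $d$-dimensional Brownian motions $W,W'$, and $\mu=\nu=\WW$ is Wiener measure on $C([0,T];\R^d)$. For an operator $P$ we define $\overline P\in\R^{d\times d}$ by $u^\top\overline Pv=T^{-1}\langle P(\one_{[0,T]}v),\one_{[0,T]}u\rangle$. Thus $\overline{P_\pi}=T^{-1}\E_\pi[W'_TW_T^\top]$.

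\begin{theorem}[Arcsine inequality]\label{thm:arcsine}
Consider the Brownian case and let $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item Every $P\in\calP_\eps$ satisfies $\calI(P)\ge\frac T{4\eps}\Theta(\overline P)$.
\item For each $\rho\in\R^{d\times d}$ with $\|\rho\|<1$ there is $R_\eps(\rho)\in\calP_\eps$, depending measurably on $\rho$, such that
\[
\calI(R_\eps(\rho))\le\frac T{4\eps}\Theta(\rho),\qquad\big\|\overline{R_\eps(\rho)}-\rho\big\|\le\frac\eps T.
\]
As $\eps\to0$, $R_\eps(\rho)$ and its adjoint converge strongly to multiplication by $\rho$ and $\rho^\top$.
\end{enumerate}
\end{theorem}

Under $\pi\in\bccpl^0(\WW,\WW)$, both $W$ and $W'$ are Brownian motions in the joint filtration. By the Kunita--Watanabe inequality, $d[W'^{\,i},W^j]_t=(\rho_t)_{ij}\,dt$ for a predictable process $\rho$ with $\|\rho_t\|\le1$. We set
\[
\calE(\pi)\coloneqq\frac14\,\E_\pi\int_0^T\Theta(\rho_t)\,dt.
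\]

\begin{theorem}[Limit of the rescaled entropy]\label{thm:gamma}
Let $0<\eps_n\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi_n\in\bccpl^{\eps_n}(\WW,\WW)$ and $\pi_n\to\pi$ weakly, then $\pi\in\bccpl^0(\WW,\WW)$ and
\[
\liminf_n\eps_n\DKL(\pi_n|\WW\otimes\WW)\ge\calE(\pi).
\]
\item For every $\pi\in\bccpl^0(\WW,\WW)$ there is such a sequence with $\eps_n\DKL(\pi_n|\WW\otimes\WW)\to\calE(\pi)$.
\item Let $X$ and $Y$ be any square-integrable $\calX$-valued functionals of $W$ and $W'$, respectively, equipped with the Brownian filtrations. If $\lambda_n/\eps_n\to\kappa\in[0,\infty)$, then
\[
\AW^2_{2,\lambda_n,\eps_n}(X,Y)\longrightarrow\min_{\pi\in\bccpl^0(\WW,\WW)}\E_\pi|X-Y|^2+\kappa\calE(\pi),
\]
and every cluster point of optimal couplings attains the minimum.
\end{enumerate}
\end{theorem}

These two theorems, which together with Theorem~\ref{thm:gauss} give Theorem~\ref{thm:intro2}, are proved in Sections~\ref{sec:arcsine} and~\ref{sec:gamma}. We now return to general Gaussian processes.

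\begin{theorem}[Closed-form representation]\label{thm:main}
Let $X=a+L\xi$ and $Y=b+M\eta$ be Gaussian processes.
\begin{enumerate}[label=(\roman*)]
\item For every $\lambda>0$,
\[
\AW^2_{2,\lambda,0}(X,Y)=|a-b|^2+\tr(A+B)-\sum_{t\in\calT}\tr g_\lambda(S_t).
\]
\item Let $0<\eps_n\to0$ and $\lambda_n\ge0$. Suppose that, for some Borel set $D$,
\begin{equation}\label{eq:D}
\frac{\lambda_n}{\tau([t-\eps_n,t+\eps_n])}\longrightarrow
\begin{cases}0&\text{for $\tau$-a.e.\ }t\in D,\\ \infty&\text{for $\tau$-a.e.\ }t\notin D.\end{cases}
\end{equation}
Then
\begin{equation}\label{eq:main}
\begin{split}
\AW^2_{2,\lambda_n,\eps_n}(X,Y)={}&|a-b|^2+\tr(A+B)-\sum_{t\in\calT}\tr g_{\lambda_n}(S_t)\\
&-\int_0^T\tr G_{\lambda_n/\eps_n}(S_t)\,dt-2\int_D\tr S_t\,\tau(dt)+o(1).
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

If $\tau=0$, condition \eqref{eq:D} is void. Then \eqref{eq:main} holds along all sequences, that is, uniformly in $\lambda\ge0$, and this gives Theorem~\ref{thm:intro1}. For any $\tau$, the condition holds with $D=[0,T]$ if $\lambda_n=O(\eps_n)$, since a singular measure has infinite derivative almost everywhere with respect to itself \cite[Theorem~7.15]{Rud87}. It holds with $D=\emptyset$ if $\inf_n\lambda_n>0$, since $\tau$ has no atoms. In these two regimes no assumption on the processes is needed.

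\begin{theorem}[Characterization of optimizers]\label{thm:opt}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $\lambda>0$, the unique optimizer of $\AW_{2,\lambda,0}(X,Y)$ is $\pi_P$, where $P$ is multiplication by $\one_\calT(t)\,U_tf_\lambda(S_t)V_t^*$.
\item In the Brownian case, let $0<\eps_n\to0$ and $\lambda_n/\eps_n\to\kappa\in(0,\infty)$. Then the optimizers of $\AW_{2,\lambda_n,\eps_n}(X,Y)$ converge weakly to the bi-causal Gaussian coupling with correlation
\[
\rho_t=U_t\sin(\vartheta_\kappa(S_t))V_t^\top.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main}--\ref{thm:opt}]
By Theorem~\ref{thm:gauss}, we have to evaluate \eqref{eq:J}.

\medskip\noindent\emph{Step 1: The case $\eps=0$.}
Let $\lambda>0$. If $P\in\calP_0$ and $\calI(P)<\infty$, then $P$ has a kernel carried by the diagonal. The part of the diagonal outside $\calT\times\calT$ is $\sigma\otimes\sigma$-null, so $P=\bigoplus_{t\in\calT}P_t$. Write $N_t=\sum_is_{ti}u_{ti}v_{ti}^\top$ with orthonormal systems $(u_{ti})_i$ and $(v_{ti})_i$, and put $p_{ti}=\langle P_tv_{ti},u_{ti}\rangle$. By \eqref{eq:pinch},
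\[
2\langle P,N\rangle-\lambda\calI(P)\le\sum_{t\in\calT}\sum_i\big(2s_{ti}p_{ti}-\lambda\iota(p_{ti})\big)\le\sum_{t\in\calT}\tr g_\lambda(S_t).
\]
Equality holds for $P_t=U_tf_\lambda(S_t)V_t^*$. This choice has finite entropy, since $\lambda\iota(f_\lambda(s))\le2s$. This proves part (i) of both theorems.

\medskip\noindent\emph{Step 2: Reduction to simple kernels.}
Let $\calJ_n=\calJ_{\lambda_n,\eps_n}$, and let $\Phi_n$ be the sum of the three terms subtracted in \eqref{eq:main}. We must show that $\calJ_n-\Phi_n\to0$. We may assume $H=K=L^2(\sigma;\ell^2)$. Indeed, the projections $Q,Q'$ onto the original spaces commute with every $\one_C$, so $P\mapsto Q'PQ$ preserves $\calP_\eps$ and $\langle P,N\rangle$, and it does not increase $\calI$.

If $(L,M)$ is replaced by $(\tilde L,\tilde M)$, then each of $\calJ_n$ and $\Phi_n$ changes by at most
\begin{equation}\label{eq:lip}
2\|L-\tilde L\|_2\|M\|_2+2\|\tilde L\|_2\|M-\tilde M\|_2.
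\end{equation}
For $\calJ_n$ this follows from $|\langle P,N-\tilde N\rangle|\le\|N-\tilde N\|_1$. For $\Phi_n$, note that $g_\lambda$ and $G_\kappa$ are $2$-Lipschitz, and use Mirsky's inequality $\sum_i|s_i(N_t)-s_i(\tilde N_t)|\le\|N_t-\tilde N_t\|_1$ and Cauchy--Schwarz. Since \eqref{eq:lip} does not depend on $n$, it suffices to treat a dense set of pairs $(L,M)$.

Let $\Sigma\supset\calT$ be a Lebesgue-null Borel set that carries $\tau$. We consider finite sums
\begin{equation}\label{eq:simple}
L_t=\sum_j\one_{C_j}(t)L^j,\qquad M_t=\sum_j\one_{C_j}(t)M^j,
\end{equation}
where $L^j,M^j$ have finite rank, the sets $C_j$ have disjoint closures, and each $C_j$ is of one of the following types:
\begin{enumerate}[label=(\alph*),nosep]
\item a single point of $\calT$;
\item a compact interval with $\Sigma$ removed;
\item a compact subset of $(\Sigma\setminus\calT)\cap D$ on which \eqref{eq:D} holds uniformly;
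\item a compact subset of $(\Sigma\setminus\calT)\setminus D$ on which \eqref{eq:D} holds uniformly.
\end{enumerate}
These pairs are dense. On $\Sigma$, approximate $t\mapsto(L_t,M_t)$ by a simple function, and shrink its level sets by Egorov's theorem and inner regularity. The sets so obtained form a compact Lebesgue-null set. Outside $\Sigma$ we can therefore approximate by a step function on disjoint compact intervals that avoid this set.

\medskip\noindent\emph{Step 3: Reduction to scalar problems.}
Assume \eqref{eq:simple}, and let $(M^j)^*L^j=\sum_is_{ji}u_{ji}v_{ji}^\top$ be singular value decompositions. For large $n$ and $P\in\calP_{\eps_n}$, \eqref{eq:band} gives
\[
\langle P,N\rangle=\sum_{j,i}s_{ji}\big\langle P(\one_{C_j}v_{ji}),\one_{C_j}u_{ji}\big\rangle.
\]
The subspaces $L^2(C_j,\sigma)v_{ji}$ are mutually orthogonal, and so are the subspaces $L^2(C_j,\sigma)u_{ji}$. Replace $P$ by the direct sum of its compressions between corresponding subspaces. This preserves $\calP_{\eps_n}$ and $\langle P,N\rangle$, and by \eqref{eq:pinch} it does not increase $\calI$. Hence $\calJ_n=\sum_{j,i}\calJ_n(C_j,s_{ji})$, where
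\[
\calJ_n(C,s)\coloneqq\max\big\{2s\langle P\one_C,\one_C\rangle-\lambda_n\calI(P):\ P\in\calP_{\eps_n}\text{ acting on }L^2(C,\sigma)\big\}.
\]

\medskip\noindent\emph{Step 4: The four scalar problems.}
For type (a), $\calJ_n(C,s)=g_{\lambda_n}(s)$ by definition.

For type (b), with an interval of length $\delta$, the two parts of Theorem~\ref{thm:arcsine} with $d=1$ give
\begin{equation}\label{eq:typeb}
\delta\,G_{\lambda_n/\eps_n}(s)-2s\eps_n\le\calJ_n(C,s)\le\delta\,G_{\lambda_n/\eps_n}(s).
\end{equation}

For type (c), clearly $\calJ_n(C,s)\le2s\tau(C)$. Let $r_n$ be the number of cells $[k\eps_n,(k+1)\eps_n)$ that meet $C$, and choose a point $t\in C$ in each of them. The corresponding intervals $[t-\eps_n,t+\eps_n]$ cover no point more than three times, so
\[
\lambda_nr_n\le3\tau([0,T])\,\sup_{t\in C}\frac{\lambda_n}{\tau([t-\eps_n,t+\eps_n])}\longrightarrow0.
\]
For $0<\rho<1$, let $P$ be $\rho$ times the projection onto the functions that are constant on each cell. Then $P\in\calP_{\eps_n}$, and so $\calJ_n(C,s)\ge2s\rho\,\tau(C)-\lambda_nr_n\iota(\rho)$. Letting $n\to\infty$ and then $\rho\to1$ shows that $\calJ_n(C,s)\to2s\tau(C)$.

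For type (d), use $\calI(P)\ge\frac12\|P\|_2^2$ and apply $2sp-\frac{\lambda_n}2p^2\le2s^2/\lambda_n$ to the values $p$ of the kernel on the band. This gives
\[
0\le\calJ_n(C,s)\le2s^2\int_C\frac{\tau([t-\eps_n,t+\eps_n])}{\lambda_n}\,\tau(dt)\longrightarrow0.
\]
Summing over the finitely many pairs $(j,i)$ yields $\calJ_n-\Phi_n\to0$, which proves Theorem~\ref{thm:main}(ii).

\medskip\noindent\emph{Step 5: The limit of the optimizers.}
In the Brownian case, It\^o's isometry gives, for every bi-causal $\pi$,
\[
\E_\pi|X-Y|^2+\kappa\calE(\pi)=|a-b|^2+\tr(A+B)-\E_\pi\int_0^T\Big(2\langle\rho_t,N_t\rangle-\frac\kappa4\Theta(\rho_t)\Big)dt.
\]
By von Neumann's trace inequality, the integrand is at most $\tr G_\kappa(S_t)$. This value is attained at $U_t\sin(\vartheta_\kappa(S_t))V_t^\top$, and only there, since $\Theta$ is strictly convex. A continuous martingale that starts at zero and has deterministic quadratic variation is Gaussian. So the limiting problem in Theorem~\ref{thm:gamma}(iii) has the stated coupling as its only minimizer. The set of couplings is weakly compact, and Theorem~\ref{thm:opt}(ii) follows.
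\end{proof}

\subsection{Regularized vs unregularized distance}

The compact sets $\calP_\eps$ decrease to $\calP_0$, so $\calJ_{0,\eps}\to\calJ_{0,0}$ as $\eps\to0$. Taking $\lambda_n=0$ in \eqref{eq:main} therefore returns the unregularized formula
\[
\AW^2_{2,0,0}(X,Y)=|a-b|^2+\tr(A+B)-2\int\tr S_t\,\sigma(dt),
\]
in agreement with \cite{JL25,GW26}. In discrete time, $\AW_{2,\lambda,0}\to\AW_{2,0,0}$ as $\lambda\to0$ by \cite[Theorem~2.4]{AHP24}. Theorem~\ref{thm:main}(i) shows that in general this holds if and only if $S_t=0$ for $\sigma$-a.e.\ $t\notin\calT$. The look-ahead restores the approximation: by \eqref{eq:main} and dominated convergence, $\AW_{2,\lambda,\eps}\to\AW_{2,0,0}$ for all Gaussian processes when $\eps\to0$ and $\lambda/\eps\to0$.

\subsection{On the rate of convergence}\label{sec:rate}

Consider the Brownian case. Suppose first that $L_t=L^j$ and $M_t=M^j$ on the $j$-th interval of a uniform grid of mesh $\delta>\eps$. In Step~3, the only additional terms come from neighbouring intervals, and they involve only the times within $\eps$ of the common endpoint. Their contribution to $2\langle P,N\rangle$ is bounded in absolute value by
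\[
2\eps\sum_j\big(\|M^{j+1}\|_2\|L^j\|_2+\|M^j\|_2\|L^{j+1}\|_2\big)\le\frac{4\eps}\delta\|L\|_2\|M\|_2.
\]
Together with \eqref{eq:typeb}, this bounds the error in \eqref{eq:main} by $6\eps\delta^{-1}\|L\|_2\|M\|_2$, whatever the values of $\lambda$ and $d$. If $t\mapsto L_t$ and $t\mapsto M_t$ are $\alpha$-H\"older, then \eqref{eq:lip} adds $O(\delta^\alpha)$. The error is then $O(\eps^{\alpha/(1+\alpha)})$, uniformly in $\lambda\ge0$.

\section{Proof of Theorem~\ref{thm:arcsine}}\label{sec:arcsine}

The proof rests on an extremal problem for band-limited functions. Let $\mathrm{PW}$ be the space of functions $\psi(z)=\int_{-1}^1p(u)e^{izu}\,du$, with $p\in L^2([-1,1];\mathbb C)$, that are real on $\R$. By the Paley--Wiener theorem, these are the entire functions of exponential type at most $1$ that are real and square-integrable on $\R$. For $0\le\theta<\pi/2$, define
\[
\varphi_\theta(z)=\theta\,\frac{\sin r}r,\qquad\chi_\theta(z)=\cos r-iz\,\frac{\sin r}r,\qquad r^2=z^2+\theta^2.
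\]
Both are even in $r$, hence entire in $z$, and $\varphi_\theta\in\mathrm{PW}$. For real $x$,
\begin{equation}\label{eq:phi}
|\varphi_\theta(x)|\le\varphi_\theta(0)=\sin\theta,\qquad|\chi_\theta(x)|^2=1-\varphi_\theta(x)^2.
\end{equation}
The identity follows from $x^2=r^2-\theta^2$. The inequality holds because $\sin r/r$ decreases on $[0,\pi]$, while $|\sin r|/r\le1/\pi\le\sin\theta/\theta$ for $r\ge\pi$.

\begin{lemma}\label{lem:quad}
For all $0\le\theta<\pi/2$ and $\psi\in\mathrm{PW}$,
\[
\int_\R\psi(x)\,\frac{\varphi_\theta(x)}{1-\varphi_\theta(x)^2}\,dx=\frac{\pi\theta}{\cos\theta}\,\psi(0).
\]
\end{lemma}

\begin{proof}
For large $|z|$, choose the root $r=z\sqrt{1+\theta^2/z^2}=z+O(1/|z|)$. Then
\[
e^{iz}\chi_\theta(z)=e^{i(z-r)}+i\Big(1-\frac zr\Big)e^{iz}\sin r\longrightarrow1
\]
as $|z|\to\infty$ with $\operatorname{Im}z\ge0$, uniformly in $\theta$. Hence all zeros of $\chi_\theta$ in the upper half-plane lie inside a half-disc that does not depend on $\theta$. By \eqref{eq:phi} there are no real zeros. By the argument principle, the number of zeros in the half-disc is constant in $\theta\in[0,\pi/2)$. Since $\chi_0(z)=e^{-iz}$, there are none.

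Thus $\psi/\chi_\theta$ is holomorphic near the closed upper half-plane. It tends to zero there as $|z|\to\infty$, because $e^{iz}\psi(z)=\int_{-1}^1p(u)e^{iz(1+u)}\,du$ does. (For smooth $p$, integrate by parts; in general, approximate $p$ in $L^1$.) Integrating over a large half-circle indented at the origin gives
\[
\mathrm{p.v.}\int_\R\frac{\psi(x)}{x\chi_\theta(x)}\,dx=i\pi\,\frac{\psi(0)}{\chi_\theta(0)}=i\pi\,\frac{\psi(0)}{\cos\theta}.
\]
By \eqref{eq:phi}, $\theta\operatorname{Im}\big(1/(x\chi_\theta(x))\big)=\varphi_\theta(x)/(1-\varphi_\theta(x)^2)$ for real $x\neq0$. Taking imaginary parts proves the claim.
\end{proof}

\begin{lemma}\label{lem:extremal}
Let $0\le\theta<\pi/2$, and let $\psi\in\mathrm{PW}$ satisfy $|\psi|<1$ on $\R$ and $|\psi(0)|=\sin\theta$. Then
\[
\int_\R\iota(\psi(x))\,dx\ge\int_\R\iota(\varphi_\theta(x))\,dx=\frac\pi2\theta^2.
\]
\end{lemma}

\begin{proof}
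We may assume $\psi(0)=\sin\theta$. Since $\iota$ is convex, $\iota(\psi)\ge\iota(\varphi_\theta)+\iota'(\varphi_\theta)(\psi-\varphi_\theta)$. We have $\iota'(y)=y/(1-y^2)$, so the last term has integral zero by Lemma~\ref{lem:quad}. This proves the inequality.

The function $\partial_\theta\varphi_\theta=\sin r/r+\theta^2(r\cos r-\sin r)/r^3$ belongs to $\mathrm{PW}$ and equals $\cos\theta$ at the origin. Both it and $\varphi_\theta$ are $O(1/(1+|x|))$ on $\R$, uniformly in $\theta$. In view of \eqref{eq:phi} we may differentiate under the integral, and Lemma~\ref{lem:quad} gives $\frac d{d\theta}\int\iota(\varphi_\theta)\,dx=\pi\theta$. Since $\varphi_0=0$, the identity follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arcsine}]
We first take $d=1$. For an orthonormal basis $(e_j)$ of $L^2([0,T])$, put
\[
w_j(\omega)=\frac1T\Big|\int_0^Te_j(t)e^{i\omega t}\,dt\Big|^2.
\]
By the identities of Parseval and Plancherel,
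\begin{equation}\label{eq:w}
\sum_jw_j(\omega)=1\quad\text{for all }\omega\in\R,\qquad\frac T{2\pi}\int_\R w_j(\omega)\,d\omega=1\quad\text{for all }j.
\end{equation}

\noindent\emph{Step 1: The lower bound.}
Let $P\in\calP_\eps$ with $\calI(P)<\infty$. Replacing $P$ by $(P+P^*)/2$ preserves $\calP_\eps$ and $\overline P$, and by convexity it does not increase $\calI$. So let $P$ be self-adjoint, with kernel $P(s,t)$, eigenbasis $(e_j)$ and eigenvalues $p_j\in(-1,1)$. Define
\[
\psi(\omega)\coloneqq\sum_jp_jw_j(\omega)=\frac1T\iint P(s,t)e^{i\omega(s-t)}\,ds\,dt.
\]
This is the Fourier transform of $u\mapsto T^{-1}\int P(t+u,t)\,dt$, which is square-integrable and vanishes for $|u|>\eps$. Hence $\psi(\cdot/\eps)\in\mathrm{PW}$. Moreover, $|\psi|<1$ on $\R$ and $\psi(0)=\overline P$. By \eqref{eq:w}, Jensen's inequality and Lemma~\ref{lem:extremal},
\[
\calI(P)=\frac T{2\pi}\int\sum_j\iota(p_j)w_j(\omega)\,d\omega\ge\frac T{2\pi}\int\iota(\psi(\omega))\,d\omega\ge\frac T{4\eps}\arcsin^2(\overline P).
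\]

\noindent\emph{Step 2: The construction.}
Let $\rho=\sin\theta\in[0,1)$, and write $\varphi_\theta(z)=\int_{-1}^1p(u)e^{izu}\,du$. The function $p$ is real and even, and we extend it by zero. Let $R^\rho_\eps$ be the operator on $L^2([0,T])$ with kernel $\eps^{-1}p((s-t)/\eps)$. It is the compression to $[0,T]$ of the Fourier multiplier $\varphi_\theta(\eps\omega)$. Hence it is a self-adjoint Hilbert--Schmidt element of $\calP_\eps$, it depends continuously on $\rho$, and it converges strongly to $\rho$ as $\eps\to0$. If $(e_j)$ is its eigenbasis, the eigenvalues are $\frac T{2\pi}\int\varphi_\theta(\eps\omega)w_j(\omega)\,d\omega$. By \eqref{eq:w}, Jensen's inequality and Lemma~\ref{lem:extremal},
\[
\calI(R^\rho_\eps)\le\frac T{2\pi}\int\iota(\varphi_\theta(\eps\omega))\,d\omega=\frac{T\theta^2}{4\eps}.
\]
Furthermore, $\int p(u)\,du=\rho$ and $\overline{R^\rho_\eps}=\int p(u)(1-\eps|u|/T)_+\,du$. Since $\int p^2=\frac1{2\pi}\int\varphi_\theta^2\le\frac1\pi\int\iota(\varphi_\theta)=\theta^2/2$, Cauchy--Schwarz gives
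\[
\big|\overline{R^\rho_\eps}-\rho\big|\le\frac\eps T\int_{-1}^1|u\,p(u)|\,du\le\frac\eps T\cdot\frac\theta{\sqrt3}\le\frac\eps T.
\]

\noindent\emph{Step 3: General $d$.}
For (i), let $\overline P=\sum_is_iu_iv_i^\top$ be a singular value decomposition. The compression $P_i$ of $P$ from $L^2([0,T])v_i$ to $L^2([0,T])u_i$ is a scalar element of $\calP_\eps$ with $\overline{P_i}=s_i$. Now apply \eqref{eq:pinch} and Step~1. For (ii), choose a singular value decomposition $\rho=\sum_is_iu_iv_i^\top$ that is Borel in $\rho$, and set $R_\eps(\rho)=\sum_iR_\eps^{s_i}\otimes u_iv_i^\top$. This is an orthogonal direct sum, so all assertions follow from Step~2.
\end{proof}

\section{Proof of Theorem~\ref{thm:gamma}}\label{sec:gamma}

We apply Theorem~\ref{thm:arcsine} on short intervals, conditionally on the past. By \eqref{eq:indep}, a coupling of Brownian motions is $\eps$-bi-causal if and only if, for each $t$, the increments of $W$ after $t+\eps$ are independent of $(W|_{[0,t+\eps]},W'|_{[0,t]})$, and the same holds with $W$ and $W'$ exchanged.

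\begin{proof}[Proof of Theorem~\ref{thm:gamma}(i)]
Independence is preserved under weak limits, so $\pi$ is $\eps$-bi-causal for every $\eps>0$. By continuity of the paths, it is bi-causal.

Let $\calG_t=\calF_t\vee\calF'_t$, fix $0=t_0<\dots<t_k=T$, and let $\eps=\eps_n$ be smaller than every $t_{j+1}-t_j$. Put $I_j=[t_j+\eps,t_{j+1}]$. Let $\pi^j$ be the conditional law under $\pi_n$, given $\calG_{t_j}$, of the increment paths of $(W,W')$ on $I_j$. For $t\ge t_j$, both $\calF_{t+\eps}\vee\calF'_t$ and $\calF_t\vee\calF'_{t+\eps}$ contain $\calG_{t_j}$. The independence in \eqref{eq:indep} therefore persists after conditioning on $\calG_{t_j}$. Taking $t=t_j$ shows that the marginals of $\pi^j$ are almost surely Brownian. Taking all rational $t\in I_j$, and using continuity of the paths, shows that $\pi^j$ is almost surely $\eps$-bi-causal.

Let $\Delta_jW$ and $\Delta_jW'$ be the increments over $I_j$. The chain rule for relative entropy and the data processing inequality, followed by Theorems~\ref{thm:gauss} and~\ref{thm:arcsine}(i), give
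\[
4\eps\DKL(\pi_n|\WW\otimes\WW)\ge4\eps\sum_j\E_{\pi_n}\DKL(\pi^j|\WW\otimes\WW)\ge\sum_j|I_j|\,\E_{\pi_n}\Theta\bigg(\frac{\E_{\pi_n}[\Delta_jW'\Delta_jW^\top|\calG_{t_j}]}{|I_j|}\bigg),
\]
where in the middle term $\WW$ is Wiener measure on $I_j$.

The conjugate $\Theta^*(\Lambda)=\max_{\|\rho\|\le1}\{\langle\Lambda,\rho\rangle-\Theta(\rho)\}$ is Lipschitz and vanishes at $0$. Let $\Lambda_j$ be a bounded continuous $\R^{d\times d}$-valued function of the paths up to time $t_j$. The last sum is at least
\[
\sum_j\E_{\pi_n}\Big[\big\langle\Lambda_j,\Delta_jW'\Delta_jW^\top\big\rangle-|I_j|\,\Theta^*(\Lambda_j)\Big].
\]
Replacing $I_j$ by $[t_j,t_{j+1}]$ changes this by $O(\sqrt\eps)$. The integrand is then a fixed continuous function of the paths, and it is bounded in $L^2(\pi_n)$ because the marginals are Brownian. We can thus pass to the limit. With $\Lambda_t=\Lambda_j$ on $(t_j,t_{j+1}]$, we obtain
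\begin{equation}\label{eq:dual}
\liminf_n4\eps_n\DKL(\pi_n|\WW\otimes\WW)\ge\E_\pi\int_0^T\big(\langle\Lambda_t,\rho_t\rangle-\Theta^*(\Lambda_t)\big)\,dt.
\end{equation}
Processes of this form are dense in $L^1(dt\otimes\pi)$ among the bounded predictable ones, so \eqref{eq:dual} holds for all of the latter. Fix a dense sequence of matrices that starts with $0$, and let $\Lambda_t$ maximize the integrand among its first $l$ terms. Since $\Theta$ is convex and continuous on the unit ball, the integrand increases to $\Theta(\rho_t)$ as $l\to\infty$. Monotone convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(ii)]
The martingale $W'-\int\rho\,dW$ is orthogonal to $W$ and has quadratic variation $\int(I-\rho\rho^\top)\,dt$. On an extension of the probability space, with filtration $(\calG_t)$, there is therefore a $2d$-dimensional Brownian motion $(W,W^\perp)$ such that
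\begin{equation}\label{eq:rep}
W'_t=\int_0^t\rho_s\,dW_s+\int_0^t(I-\rho_s\rho_s^\top)^{1/2}\,dW^\perp_s.
\end{equation}
Approximate $\rho$ in $L^2$ by piecewise constant predictable processes of norm less than $1$. The processes \eqref{eq:rep} and the values $\E\int\Theta(\rho_t)\,dt$ converge along this approximation. By a diagonal argument and part (i), it suffices to treat the case where $\rho_t=\rho_j$ on $(t_j,t_{j+1}]$, with $\rho_j$ being $\calG_{t_j}$-measurable and $\|\rho_j\|<1$, and to find $\eps$-bi-causal couplings $\pi_\eps$ that converge to the law of $(W,W')$ and satisfy
\begin{equation}\label{eq:rec}
\eps\DKL(\pi_\eps|\WW\otimes\WW)\le\frac14\,\E\int_0^T\Theta(\rho_t)\,dt.
\end{equation}

Let $R_j=R_\eps(\rho_j)$ be the operator of Theorem~\ref{thm:arcsine}(ii) on the interval $[t_j,t_{j+1}]$. For $t$ in this interval, $u\in\R^d$ and $k=\one_{[t_j,t]}u$, define $W^\eps$ by $W_0^\eps=0$ and
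\[
u\cdot(W^\eps_t-W^\eps_{t_j})=\int_{t_j}^{t_{j+1}}(R_j^*k)\cdot dW+\int_{t_j}^{t_{j+1}}\big((I-R_jR_j^*)^{1/2}k\big)\cdot dW^\perp.
\]
The integrands are $\calG_{t_j}$-measurable. So the increments of $(W,W^\eps)$ on $[t_j,t_{j+1}]$ are $\calG_{t_{j+1}}$-measurable and have conditional law $\pi_{R_j}$ given $\calG_{t_j}$. In particular, $W^\eps$ has a continuous version, and for each $j$ its increments after $t_j$ form a Brownian motion independent of $\calG_{t_j}$. The same is true of $W$. Let $\pi_\eps$ be the law of $(W,W^\eps)$.

To check that $\pi_\eps$ is $\eps$-bi-causal, let $t\in[t_j,t_{j+1})$. The increments of either process after $t_{j+1}$ are Brownian and independent of $\calG_{t_{j+1}}$, which settles the case $t+\eps\ge t_{j+1}$. Otherwise we must also consider its increments on $[t+\eps,t_{j+1}]$. Given $\calG_{t_j}$, these are Brownian and independent of the same process up to $t+\eps$ and the other process up to $t$, because $\pi_{R_j}$ is $\eps$-bi-causal. This proves \eqref{eq:indep} in both directions.

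By the chain rule, $\DKL(\pi_\eps|\WW\otimes\WW)$ is the sum over $j$ of the expected entropies of the increments on $[t_j,t_{j+1}]$, given the past of $(W,W^\eps)$. By convexity, conditioning on the larger $\sigma$-algebra $\calG_{t_j}$ can only increase these terms. Hence $\DKL(\pi_\eps|\WW\otimes\WW)\le\sum_j\E\,\calI(R_j)$, and Theorem~\ref{thm:arcsine}(ii) gives \eqref{eq:rec}.

Finally, $R_j^*\to\rho_j^\top$ and $(I-R_jR_j^*)^{1/2}\to(I-\rho_j\rho_j^\top)^{1/2}$ strongly as $\eps\to0$. By dominated convergence, $W^\eps_t\to W'_t$ in $L^2$ for every $t$. The family $(\pi_\eps)$ has fixed marginals and is thus tight, so it converges weakly to the law of $(W,W')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(iii)]
The set of couplings of $\WW$ with itself is weakly compact. The map $\pi\mapsto\E_\pi|X-Y|^2$ is continuous on it, as one sees by approximating $X$ and $Y$ in $L^2(\WW;\calX)$ by bounded continuous functionals. By (ii), the upper limit of $\AW^2_{2,\lambda_n,\eps_n}(X,Y)$ is at most $\E_\pi|X-Y|^2+\kappa\calE(\pi)$ for every bi-causal $\pi$. Conversely, take couplings that are optimal up to $o(1)$. Along any subsequence on which they converge to some $\pi$, part (i) shows that $\pi$ is bi-causal and that the lower limit of the values is at least $\E_\pi|X-Y|^2+\kappa\calE(\pi)$. Both assertions follow.
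\end{proof}

\section{Examples}\label{sec:examples}

The three examples below illustrate the three terms of \eqref{eq:main}. Throughout, $\calX=L^2([0,T])$.

\begin{example}[Look-ahead vs sampling]\label{ex:bm}
Let $X$ and $Y$ be real Brownian motions. Then $L_t=M_t=\one_{[t,T]}$ and $S_t=T-t$, so
\[
\lim_{\eps\to0}\AW^2_{2,\kappa\eps,\eps}(X,Y)=T^2-\int_0^TG_\kappa(s)\,ds.
\]
Alternatively, sample both processes on a grid of mesh $\delta$, and use the cost $\delta\sum_k|X_{k\delta}-Y_{k\delta}|^2$ with $\lambda=\kappa\delta$. The singular values in \eqref{eq:AHP} are $\delta(T-(k-1)\delta)$, and $g_{\kappa\delta}(\delta s)=\delta g_\kappa(s)$. The sampled values therefore converge to $T^2-\int_0^Tg_\kappa(s)\,ds$. For fixed $s>0$ and $\kappa\to0$,
\[
2s-g_\kappa(s)\sim\frac\kappa2\log\frac1\kappa,\qquad\text{whereas}\qquad2s-G_\kappa(s)\sim\frac{\pi^2}{16}\,\kappa.
\]
Thus the logarithmic factor in the entropic bias disappears when the entropy of the whole paths is used.
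\end{example}

\begin{example}[Two scales]
Let $X$ and $Y$ be stationary Ornstein--Uhlenbeck processes with unit volatility and mean-reversion rates $\alpha,\beta>0$. Their initial values are random, so $\calT=\{0\}$. We have $L_0(u)=e^{-\alpha u}/\sqrt{2\alpha}$ and $L_t(u)=e^{-\alpha(u-t)}\one_{[t,T]}(u)$ for $t>0$, and likewise for $M$. With $c(t)=(1-e^{-(\alpha+\beta)(T-t)})/(\alpha+\beta)$, we obtain
\[
\AW^2_{2,\lambda,\eps}(X,Y)=\frac T{2\alpha}+\frac T{2\beta}-g_\lambda\Big(\frac{c(0)}{2\sqrt{\alpha\beta}}\Big)-\int_0^TG_{\lambda/\eps}(c(t))\,dt+o(1),
\]
uniformly in $\lambda$. In the range $\eps\ll\lambda\ll1$, the initial values contribute as if there were no penalty, while the driving noises contribute as if they were independent.
\end{example}

\begin{example}[Singular clock]
Let $T=1$, let $\tau$ be the Cantor measure, and let $X$ and $Y$ both have the law of $u\mapsto W_{\tau([0,u])}$. Then $S_t=1-t$ for $\tau$-a.e.\ $t$, and $\tr A=\tr B=\int S_t\,d\tau=\frac12$. On the Cantor set, $\tau([t-\eps,t+\eps])$ is comparable to $\eps^{q_0}$ with $q_0=\log2/\log3$. Hence
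\[
\lim_{\eps\to0}\AW^2_{2,\eps^q,\eps}(X,Y)=\begin{cases}0&\text{if }q>q_0,\\1&\text{if }q<q_0.\end{cases}
\]
At $q=q_0$ condition \eqref{eq:D} fails, and Theorem~\ref{thm:main} makes no assertion.
\end{example}

\end{document}
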